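# Asymptotically exact limits of modality-wise dimension reduction for block-missing data with Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When whole modalities are missing, it is natural to reduce the dimension of each modality separately, because every sample can then be transformed whatever its missing pattern. We determine the worst-case cost of doing so. We consider $K$ modalities whose features are linear in a latent vector of fixed dimension, plus Gaussian noise. The label may depend on the latent vector in any way. The noise covariance has condition number at most $\kappa$ after linear rescaling within modalities. A reduction has efficiency at least $e$ for a pattern if its Bayes error is at most that of the unreduced data with the noise covariance divided by $e$.

Suppose that $r$ features per modality are kept on average, where $K^{t-1}\ll r\ll K^t$ for a fixed positive integer $t$. As $K\to\infty$ with $\kappa$ fixed, the best efficiency that can be guaranteed for all patterns converges to

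$$\left(\frac{1-q^{2t}}{1+q^{2t}}\right)^2,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

We also find the exact limit for the mean efficiency when modalities are observed independently, completely at random, with a common probability. Linear reductions attain both limits. No nonlinear encoder with finite-precision outputs improves them, even if it knows the distribution. As a by-product, we obtain the sharp worst-case loss of mean imputation in linear prediction under the same random missingness and condition number bound.

**Keywords:** Block-missing, classification, dimension reduction, minimax efficiency, multi-modality data

## 1 Introduction

Biomedical classifiers often combine several high-dimensional modalities, such as images and omics profiles, and many subjects lack some modalities entirely. Methods for such block-missing data include multi-task learning [1], integrative discriminant analysis [2], regression from available-case moments [3], and nonparametric classification under an anova structure [4]. Yu and Hou [5] proposed the integrative nearest neighbor (INN) classifier, which weights complete and incomplete training samples without imputation.

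INN needs a low-dimensional input. An ordinary joint projection cannot be evaluated on an incomplete sample, so Yu and Hou applied principal component analysis to each modality. This did not consistently help. They suggested that the neglected correlation between modalities might be responsible, and they left effective dimension reduction as an open problem.

The difficulty is not specific to principal components. The useful directions in one modality depend on which other modalities are present, because a feature can be valuable solely for cancelling the noise in another modality. For two Gaussian classes with a common covariance matrix, one feature per modality preserves the Bayes rule for any single pattern. However, each modality belongs to $2^{K-1}$ patterns. We ask how well one small set of features can serve all of them.

Several lines of work are close to this question. Kim and Shin [6] estimate a joint dimension reduction subspace from block-missing training data and apply it to complete observations. Le Morvan et al. [7] approximate pattern-specific regression coefficients by a Neumann series. Bertsimas et al. [8] fit coefficients that are polynomials in the missingness indicators, with bias bounds that depend on the number of covariates. Ayme et al. [9] relate the bias of zero imputation to that of ridge regression. Separate compression of correlated sources is studied in signal processing [10] and in distributed estimation [11]. To our knowledge, these works do not determine the loss of the best possible modality-wise reduction across missing patterns.

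In this paper, we determine the minimax value of that loss as $K\to\infty$, in a latent variable model with Gaussian noise and a fixed bound $\kappa$ on the between-modality condition number. There are three main findings.

1. The minimax efficiency is a step function of the exponent $\log r/\log K$. Between consecutive integer exponents we compute it exactly, both for the worst pattern and for independently observed modalities. For example, keeping $o(K)$ features per modality gives no better limiting guarantee for the worst pattern than keeping one feature per latent dimension.
2. To guarantee efficiency $1-\epsilon$ for all patterns, order $K^{t-1}$ features per modality are necessary and sufficient. The integer $t$ is explicit, and is about $\frac14\sqrt\kappa\log(4/\epsilon)$ for large $\kappa$ and small $\epsilon$. The original number of features plays no role.
3. In every such model with bounded signal strength, finite-precision nonlinear encoders save at most a constant factor in the number of features, for any fixed tolerance in the error rate.

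Several ingredients are classical. The Chebyshev bound comes from iterative linear algebra [12], and polynomial expansions are a standard way to bound the dimension of a family of solutions [13]. Our scalar extremal problem uses Birkhoff's contraction of ratios [14, 15] and resembles the continued fraction bounds for composite materials [16]. We also use Friedgut's junta theorem [17] and an information-counting argument from distributed estimation [11].

Section 2 gives the setting and the reduction. Section 3 states the results, Section 4 evaluates the limits numerically, and Section 5 concludes. All proofs are in the Appendix. A pattern $S\subseteq\{1,\dots,K\}$ is the set of observed modalities, and $\gamma_k=\mathcal I_{\{k\in S\}}$. Subscripts $k$ and $S$ select blocks of vectors and matrices, and $P_S$ sets the blocks outside $S$ to zero. We write $\preceq$ for the positive semidefinite order, $G^+$ for the pseudoinverse, $G^{+/2}$ for its square root, and $\Pi_U$ for the orthogonal projection on $U$. Also, $\|b\|_\Sigma^2=b^T\Sigma b$, $\bar\rho=1-\rho$, and $\Phi$ is the standard normal distribution function.

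## 2 Statistical setting and methodology

### 2.1 Statistical setting

Let $y\in\{0,1\}$ be the label and $X=(X_1,\dots,X_K)$ the feature vector, with $X_k\in\mathbb R^{p_k}$ and $p=\sum_kp_k$. We assume

$$X=A\xi+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma)\ \text{independent of }(\xi,y).\tag{1}$$

Here $\xi\in\mathbb R^d$. The law of $(\xi,y)$ is arbitrary, so the decision boundary need not be linear. We also assume that

$$\Lambda\preceq\Sigma\preceq\kappa\Lambda\tag{2}$$

for some positive definite block-diagonal matrix $\Lambda$. This condition limits only the correlation of the noise between modalities. Let $\mathcal P_K$ be the class of these models, with $d\ge1$ and $\kappa>1$ fixed and $p_1,\dots,p_K$ unrestricted. After a linear change of variables within each modality, we may and do take $\Lambda=I$.

An important special case has $A=\delta\in\mathbb R^p$, $\xi=2y-1$ and $\mathbb P(y=1)=1/2$. We call it the *two-class Gaussian model*. It belongs to $\mathcal P_K$ for every $d$, by adding zero columns to $A$.

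A *modality-wise reduction* is a list of maps $\phi=(\phi_1,\dots,\phi_K)$, where $\phi_k$ acts on $X_k$ alone. We say that $\phi_k$ has *width* $r_k$ if

$$\phi_k(x)=(L_kx,\ \omega_k(x)),$$

where $L_k$ is linear with rank at most $r_k$, and $\omega_k$ is any measurable map with at most $2^{64r_k}$ values. Thus $\omega_k$ can be any encoder that outputs $r_k$ floating-point numbers. Any fixed precision gives the same results. Some restriction is needed, because an exact real number can encode a whole vector.

The *average width* is $K^{-1}\sum_kr_k$. A *linear reduction* has no $\omega_k$, and we identify it with $V=\bigoplus_kV_k$, where $V_k$ is the row space of $L_k$. Put $V_S=\bigoplus_{k\in S}V_k$.

The information about $\xi$ in $X_S$ is $J_S=A_S^T\Sigma_{SS}^{-1}A_S$, and $J$ denotes its value for the complete pattern. The information $J_S(V)$ remaining after a linear reduction is given by

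$$u^TJ_S(V)u=\max_{b\in V_S}F(b),\qquad F(b)=2\delta^Tb-b^T\Sigma b,\quad\delta=Au.\tag{3}$$

For a given law of $(\xi,y)$, the Bayes error of a Gaussian linear observation is a nonincreasing function $R(\cdot)$ of its information matrix (Lemma 1 in the Appendix). Let $R_S(\phi)$ be the Bayes error based on $(\phi_k(X_k))_{k\in S}$. The *efficiency* of $\phi$ for pattern $S$ is

$$\operatorname{eff}_S(\phi)=\sup\{e\in[0,1]:R_S(\phi)\le R(eJ_S)\}.$$

In the two-class Gaussian model, the reduction changes the Bayes error from $\Phi(-\sqrt{J_S})$ to $\Phi(-\sqrt{\operatorname{eff}_S(\phi)J_S})$.

We study the two minimax quantities

$$\mathcal E_{\rm all}(K,r)=\inf_{\mathcal P_K}\sup_\phi\min_S\operatorname{eff}_S(\phi),\qquad \mathcal E_\rho(K,r)=\inf_{\mathcal P_K}\sup_\phi\mathbb E_\rho\operatorname{eff}_S(\phi).$$

The suprema run over reductions of average width at most $r$, which may depend on the true model. Under $\mathbb E_\rho$, the indicators $\gamma_k$ are independent Bernoulli$(\rho)$ variables. Patterns are always independent of $(X,y)$.

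These criteria apply directly to incomplete test points. They also matter for classifiers that borrow labels from incomplete training samples. Let $\eta$, $\eta_S$ and $\eta_S^\phi$ be the regression functions of the complete, incomplete and reduced incomplete data. Then

$$\mathbb E(\eta-\eta_S^\phi)^2=\mathbb E(\eta-\eta_S)^2+\mathbb E(\eta_S-\eta_S^\phi)^2.$$

Information lost for pattern $S$ therefore adds to the discrepancy between that pattern and the complete-data target.

### 2.2 Method

Fix a positive integer $t$, and let $T_t$ be the Chebyshev polynomial of degree $t$. Define a polynomial $\pi$ of degree $t-1$ by

$$1-x\pi(x)=T_t\!\left(\frac{\kappa+1-2x}{\kappa-1}\right)\Big/\,T_t\!\left(\frac{\kappa+1}{\kappa-1}\right).\tag{4}$$

The following reduction examines at most $t$ modalities at a time, yet it serves patterns of every size.

> **Reduction of order $t$**
>
> **Input:** $A$ and $\Sigma$, or estimates of them.
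>
> 1. Find $\Lambda$ and $\kappa$ satisfying (2), and rescale so that $\Lambda=I$. The smallest $\kappa$ can be found by semidefinite programming.
> 2. For each set $T$ of at most $t$ modalities, compute $W_T=\pi(\Sigma_{TT})A_T$.
> 3. Let $V_k$ be spanned by the columns of the $k$th blocks of these $W_T$, over all $T\ni k$.
>
> **Output:** replace each observed $x_k$ by the coordinates of its projection on $V_k$.

Each modality keeps at most $dN_t$ features, where

$$N_t=\sum_{j=0}^{t-1}\binom{K-1}{j}\le K^{t-1}.$$

The output is a block-missing data set with the original patterns, so INN or any other classifier for such data can be applied to it.

## 3 Theoretical study

Put $q(x)=(\sqrt x-1)/(\sqrt x+1)$ and $q=q(\kappa)$. For $\rho_1,\dots,\rho_{t+1}\in(0,1)$, define

$$\kappa_1=1+\bar\rho_1(\kappa-1),\qquad \kappa_i=1+\rho_i\bar\rho_i\frac{(\kappa-1)^2}{\kappa}\quad(2\le i\le t),\qquad \kappa_{t+1}=1+\rho_{t+1}(\kappa-1),$$

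and

$$e_t(\rho_1,\dots,\rho_{t+1})=\left(\frac{1-\theta}{1+\theta}\right)^2,\qquad\theta=\prod_{i=1}^{t+1}q(\kappa_i).\tag{5}$$

We write $e_t(\rho)$ when all the arguments equal $\rho$. If $\rho_i=1/2$ for $2\le i\le t$, then $q(\kappa_i)=q^2$ for these $i$. Letting also $\rho_1\to0$ and $\rho_{t+1}\to1$, we see that (5) tends to

$$e_t^*=\left(\frac{1-q^{2t}}{1+q^{2t}}\right)^2.\tag{6}$$

The first three propositions show what can be achieved. They hold for every $K$ and every model in $\mathcal P_K$.

**Proposition 1.** The reduction of order $t$ satisfies $J_S(V)\succeq e_t^*J_S$ for every pattern $S$.

For random patterns, a different choice of the same number of features gives a better guarantee on average.

**Proposition 2.** Let $d=1$, $A=\delta$ and $\rho\in(0,1)$. There is a vector $b(\gamma)$, whose $k$th block is $\gamma_k$ times a polynomial of degree at most $t-1$ in the other indicators, such that

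$$\mathbb E_\rho F(b(\gamma))\ge e_t(\rho)\,\mathbb E_\rho J_S.$$

In particular, some linear reduction with all widths at most $N_t$ has $\mathbb E_\rho J_S(V)\ge e_t(\rho)\mathbb E_\rho J_S$.

A bound on mean information does not by itself control the efficiency for a typical pattern. The next result does, at the cost of a constant factor in the average width.

**Proposition 3.** For $\rho\in(0,1)$ and $\epsilon>0$, there is a linear reduction with $\dim V\le CK^t$ such that

$$\mathbb P_\rho\{J_S(V)\succeq(e_t(\rho)-\epsilon)J_S\}\ge1-\epsilon.$$

The constant $C$ depends only on $\epsilon,t,\kappa,\rho$ and $d$.

We next show that linear reductions cannot improve on these efficiencies, even with almost $K$ times as many features.

**Proposition 4.** Fix $t$ and $\rho_1,\dots,\rho_{t+1}\in(0,1)$. For each large $K$ there is a two-class Gaussian model in $\mathcal P_K$, with $J=1$ and with $t+1$ disjoint groups of modalities, for which the following holds. Let modalities be observed independently, with probability $\rho_i$ in group $i$. As $K\to\infty$, $J_S$ converges in probability to a positive constant. Moreover, for every sequence $D_K=o(K^{t+1})$,

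$$\sup_{\dim V\le D_K}\mathbb E\{J_S(V)-e_t(\rho_1,\dots,\rho_{t+1})J_S\}_+\longrightarrow0.$$

Nonlinear encoders might still exploit the correlation between modalities. The following theorem limits this possibility in each individual model.

**Theorem 1.** Let $s_0,\epsilon>0$. There is a constant $C=C(\epsilon,s_0,\kappa,d)$ with the following property. For every $K$, every model in $\mathcal P_K$ with $\mathbb E(\xi^TJ\xi)\le s_0$, and every reduction $\phi$ with widths $r_k$, there is a linear reduction $V$ with $\dim V_k\le Cr_k$ and

$$R_S(V)\le R_S(\phi)+\epsilon\qquad\text{for all patterns }S.$$

Together these results give the exact limits.

**Theorem 2.** Fix $d\ge1$, $\kappa>1$, $\rho\in(0,1)$ and a positive integer $t$. Suppose that $r_K/K^{t-1}\to\infty$ and $r_K/K^t\to0$. Then

$$\lim_{K\to\infty}\mathcal E_{\rm all}(K,r_K)=e_t^*,\qquad \lim_{K\to\infty}\mathcal E_\rho(K,r_K)=e_t(\rho).$$

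For the first limit, the condition $r_K/K^{t-1}\to\infty$ can be replaced by $r_K\ge dN_t$.

The impossibility statement concerns Bayes errors and holds for every fixed reduction. It therefore also holds conditionally on any training set, for an independent test point. Neither more training data nor a better classifier after the reduction can remove the loss.

**Corollary 1.** Fix $t\ge2$ and $e\in(e_{t-1}^*,e_t^*]$. As $K\to\infty$, the least average width with $\mathcal E_{\rm all}(K,r)\ge e$ is of exact order $K^{t-1}$. The same holds for $\mathcal E_\rho$ when $e\in(e_{t-1}(\rho),e_t(\rho))$.

Since $1-e_t^*=\cosh^{-2}\{t\log(1/q)\}$, a target $e=1-\epsilon$ for all patterns corresponds to

$$t=\left\lceil\frac{\operatorname{arcosh}(\epsilon^{-1/2})}{\log(1/q)}\right\rceil.$$

By contrast, $d$ features per modality are lossless for any single pattern. The growth with $K$ is caused entirely by the need to serve many patterns.

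Proposition 2 uses only second moments. It therefore also gives the sharp approximation guarantee for the polynomially adaptive predictors of [8].

**Corollary 2.** Let $(X,Y)$ be centered with finite second moments, and let $\operatorname{Cov}(X)$ satisfy (2). Let modalities be observed independently with probability $\rho\in(0,1)$, independently of $(X,Y)$. Consider predictors $\sum_k\gamma_kw_k(\gamma)^TX_k$ with polynomials $w_k$ of degree at most $t-1$. The best of them explains at least the fraction $e_t(\rho)$ of the variance explained by the best pattern-specific linear predictor. No larger fraction is valid for all $K$ and $p_1,\dots,p_K$.

The case $t=1$ is mean imputation followed by least squares. For $\rho=1/2$, the sharp fraction is $8(\kappa+1)/(\kappa+3)^2$.

Finally, in the two-class Gaussian model the reduction can be learned without complete samples. Given the training patterns, estimate each $\delta_k$ and $\Sigma_{jk}$ by the available-case sample mean and covariance of the vectors $(2y_i-1)x_i$. Run the method of Section 2.2 with these estimates and the smallest admissible value of $\kappa$. Classify a test point with pattern $S$ by $\mathcal I_{\{\hat W_S^Tx_S\ge0\}}$, where $\hat W_S=\pi(\hat\Sigma_{SS})\hat\delta_S$ in the rescaled coordinates.

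**Proposition 5.** Consider two-class Gaussian models in $\mathcal P_K$, with $K\ge2$ and with $\kappa,t$ fixed. Suppose that each pair of modalities is observed together in at least $n_0$ training samples, and that $Kp/n_0\to0$. The above classifier uses only the reduced features. Conditionally on the training data, its error is at most $\Phi(-\sqrt{e_t^*J_S})+o_P(1)$, uniformly over all nonempty $S$.

## 4 Numerical illustration

Table 1 evaluates (5) and (6). The entries are values of the formulas, not simulation results.

**Table 1.** Limiting minimax efficiency. Each entry gives $e_t^*$, followed by $e_t(1/2)$ in parentheses.

| $\kappa$ | $1\ll r\ll K$ | $K\ll r\ll K^2$ | $K^2\ll r\ll K^3$ |
|---|---|---|---|
| 4 | 0.640 (0.816) | 0.952 (0.978) | 0.995 (0.997) |
| 9 | 0.360 (0.556) | 0.779 (0.864) | 0.939 (0.964) |
| 100 | 0.039 (0.076) | 0.145 (0.202) | 0.290 (0.353) |

Examples 2 and 3 of Yu and Hou [5] satisfy (2) with $\kappa=1.5$, and their Example 9 satisfies it with $\kappa=1.75$. By Proposition 1, one feature per modality has efficiency at least 0.96 and 0.92, respectively, for every pattern. Strong noise correlation changes the picture. When $\kappa=100$ and $K$ is large, even $o(K^3)$ features per modality cannot guarantee efficiency 0.3 for all patterns.

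## 5 Concluding remarks

Under (1) and (2), modality-wise reduction can remove all dependence on the original number of features. Its worst-case price is a power of the number of modalities, and Theorem 2 identifies both the power and the limiting efficiency. When this price is too high, the reduction must be allowed to depend on the pattern, as the $d$-dimensional score $A_S^T\Sigma_{SS}^{-1}X_S$ does.

The optimality statements are asymptotic in $K$. With few modalities, one can keep all the pattern-specific directions, which needs at most $d\,2^{K-1}$ features per modality. We have not determined the efficiency at the steps $r\asymp K^t$. Our statements about Bayes errors do not cover non-Gaussian noise or patterns that depend on the data.

## Appendix

Throughout, $I\preceq\Sigma\preceq\kappa I$. For a vector $\delta$, let $\beta_S$ be $\Sigma_{SS}^{-1}\delta_S$ padded with zeros. For every $b$ supported on $S$,

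$$F(b)=F(\beta_S)-\|b-\beta_S\|_\Sigma^2,\qquad F(\beta_S)=\|\beta_S\|_\Sigma^2.\tag{7}$$

We begin with two lemmas. The first is a standard comparison of normal experiments [18].

**Lemma 1.** Suppose that $A'\xi+\varepsilon'$ is observed, where $\varepsilon'\sim N(0,\Sigma')$ is independent of $(\xi,y)$. For a given law of $(\xi,y)$, the Bayes error depends only on $G=A'^T\Sigma'^{-1}A'$ and is nonincreasing in $G$.

**Proof.** A sufficient statistic for $\xi$ is $T\sim N(G\xi,G)$. Let $0\preceq G'\preceq G$. Then $G'G^+G=G'$ and $G'G^+G'\preceq G'$. Adding independent $N(0,G'-G'G^+G')$ noise to $G'G^+T$ produces the law $N(G'\xi,G')$. ∎

In particular, for $e\in[0,1]$, the relation $J_S(V)\succeq eJ_S$ implies $\operatorname{eff}_S(V)\ge e$.

The second lemma solves the scalar problem behind both Proposition 2 and Proposition 4. For a symmetric $2\times2$ matrix $B$, write $B[v,w]=(v,w)B(v,w)^T$. Let $\lambda\in[1,\kappa]$ and $I\preceq B_i\preceq\kappa I$, and define

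$$Q(x)=\lambda\rho_1x_1^2+\sum_{i=1}^tB_i\big[\sqrt{\bar\rho_i}\,x_i,\sqrt{\rho_{i+1}}\,x_{i+1}\big]+\bar\rho_{t+1}x_{t+1}^2.\tag{8}$$

Let $Q_*$ be the minimum of $Q$ subject to $x_1=1$. Let $Q_0$ be its minimum subject to $x_1=1$ and $x_{t+1}=0$.

**Lemma 2.** We have $Q_*/Q_0\ge e_t(\rho_1,\dots,\rho_{t+1})$. Equality holds for $\lambda=1$ and suitable $B_1,\dots,B_t$.

**Proof.** Let $h$ be an increasing fractional linear map that is finite and positive on $[0,\infty]$. We first verify the contraction inequality

$$q\!\left(\frac{h(\zeta')}{h(\zeta)}\right)\le q\!\left(\frac{h(\infty)}{h(0)}\right)q\!\left(\frac{\zeta'}{\zeta}\right),\qquad0<\zeta\le\zeta'<\infty.\tag{9}$$

After rescaling its argument and its value, $h(\zeta)=(s\zeta+1)/(\zeta+s)$, where $s^2=h(\infty)/h(0)$. Put $\zeta=v/\sigma$ and $\zeta'=v\sigma$. Then

$$\frac{h(\zeta')}{h(\zeta)}=\frac{s(v+1/v)+s^2\sigma+1/\sigma}{s(v+1/v)+\sigma+s^2/\sigma}\le\left(\frac{s\sigma+1}{s+\sigma}\right)^2,$$

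with equality at $v=1$. Applying $q(\cdot)$ gives (9).

Let $B_i$ have diagonal entries $a_i,c_i$ and off-diagonal entry $b_i$. If some $b_i=0$, the chain (8) decouples and $Q_*=Q_0$. Otherwise $1<c_i<\kappa$ for all $i$. Define

$$f_i(\zeta)=a_i-\frac{b_i^2(1-\zeta)}{(c_i-1)+(\kappa-c_i)\zeta},\qquad g_1(z)=\lambda\rho_1+\bar\rho_1z,\qquad g_i(z)=\frac{\rho_i+\bar\rho_iz}{\kappa\rho_i+\bar\rho_iz}\quad(i\ge2).$$

These maps are increasing. The conditions $B_i\succeq I$ and $B_i\preceq\kappa I$ give $f_i(0)\ge1$ and $f_i(\infty)\le\kappa$. For $i\le t$, the map $h_i=g_i\circ f_i$ therefore satisfies

$$h_i(\infty)/h_i(0)\le g_i(\kappa)/g_i(1)\le\kappa_i.\tag{10}$$

Now eliminate $x_{t+1},x_t,\dots,x_2$ in turn. The minimum of the terms of (8) from $B_i$ onward has the form $z_i\bar\rho_ix_i^2$, where

$$z_i=a_i-\frac{b_i^2}{c_i+z_{i+1}\bar\rho_{i+1}/\rho_{i+1}}=f_i(g_{i+1}(z_{i+1})).$$

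The recursion starts from $z_{t+1}=1$ for $Q_*$, and from $z_{t+1}=\infty$ for $Q_0$. Hence

$$Q_*=h_1\circ\dots\circ h_t(1/\kappa_{t+1}),\qquad Q_0=h_1\circ\dots\circ h_t(1).$$

By (9) and (10), $q(Q_0/Q_*)\le\prod_iq(\kappa_i)$, which is the stated inequality.

For equality, take $\lambda=1$, $a_i=1+\kappa-c_i$ and $b_i^2=(c_i-1)(\kappa-c_i)$. Then $B_i$ has eigenvalues $1$ and $\kappa$, and

$$f_i(\zeta)=\frac{1+\kappa\nu_i\zeta}{1+\nu_i\zeta},\qquad\nu_i=\frac{\kappa-c_i}{c_i-1}.$$

Equality holds throughout (10). Since $\nu_i$ can be any positive number, the argument of $h_i$ can be rescaled freely. Choose $\nu_t,\dots,\nu_1$ successively so that $v=1$ in each application of (9). ∎

**Proof of Proposition 1.** Let $\delta=Au$, and let $b_S$ be $\pi(\Sigma_{SS})\delta_S$ padded with zeros. Writing $\pi(x)=\sum_{j<t}\pi_jx^j$, we have

$$b_S=\sum_{j<t}\pi_jP_S(\Sigma P_S)^j\delta.$$

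When $\gamma_k=1$, the $k$th block is a polynomial of degree at most $t-1$ in the other indicators. It can be taken multilinear because $\gamma_j^2=\gamma_j$. By inclusion–exclusion, its coefficients are linear combinations of its values at points with at most $t-1$ ones. These values lie in $V_k$, so $b_S\in V_S$ for every $S$.

On $[1,\kappa]$, (4) is bounded in absolute value by $2/(q^t+q^{-t})$. Since $\beta_S-b_S=\{I-\Sigma_{SS}\pi(\Sigma_{SS})\}\beta_S$ on $S$, (7) gives

$$F(b_S)\ge\left\{1-\frac4{(q^t+q^{-t})^2}\right\}F(\beta_S)=e_t^*\,u^TJ_Su.$$

The result follows from (3). ∎

**Proof of Proposition 2.** Put $\chi_k=(\gamma_k-\rho)/\sqrt{\rho\bar\rho}$. The products $\chi_T=\prod_{k\in T}\chi_k$ form an orthonormal basis for the functions of $\gamma$. For vector-valued functions, we use the inner product $\mathbb E(a^Tb)$.

The $k$th block of $\beta_S$ vanishes when $\gamma_k=0$. It can therefore be written as

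$$\frac{\gamma_k}{\sqrt\rho}\sum_{T\not\ni k}\chi_Tc_{k,T}=(\sqrt\rho+\sqrt{\bar\rho}\,\chi_k)\sum_{T\not\ni k}\chi_Tc_{k,T}.$$

For $i\ge1$, let $u_i$ have $k$th block $\sum_{T\not\ni k,\,|T|=i-1}\chi_Tc_{k,T}$. Obtain $v_i$ by multiplying the $k$th block of $u_i$ by $\chi_k$, for each $k$. Then $u_i$ is homogeneous of degree $i-1$ in this basis, $v_i$ is homogeneous of degree $i$, and $\|u_i\|=\|v_i\|$. Also $v_i\perp u_{i+1}$: the $k$th block of the first involves only sets containing $k$, and that of the second only sets avoiding $k$.

Consider $b=\sum_i\alpha_i(\sqrt\rho\,u_i+\sqrt{\bar\rho}\,v_i)$ with scalars $\alpha_i$. It equals $\beta_S$ when all $\alpha_i=1$. It has the required form when $\alpha_i=0$ for $i>t$. Multiplication by $\Sigma$ preserves degrees, so

$$\mathbb EF(b)=2\alpha_1\sqrt\rho\,\delta^Tu_1-\rho\alpha_1^2\|u_1\|_\Sigma^2-\sum_{i\ge1}\mathbb E\big\|\sqrt{\bar\rho}\,\alpha_iv_i+\sqrt\rho\,\alpha_{i+1}u_{i+1}\big\|_\Sigma^2.\tag{11}$$

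If $u_j=0$ for some $j\le t+1$, the choice $\alpha_i=\mathcal I_{\{i<j\}}$ gives $\mathbb EF(b)\ge\mathbb EF(\beta_S)$, and we are done.

Otherwise, let $B_i$ be the matrix of the form $\mathbb E(a^T\Sigma b)$ on the orthonormal pair $v_i/\|v_i\|$, $u_{i+1}/\|u_{i+1}\|$. Then $I\preceq B_i\preceq\kappa I$. Put

$$\lambda=\|u_1\|_\Sigma^2/\|u_1\|^2,\qquad\ell=\sqrt\rho\,\delta^Tu_1/\|u_1\|,\qquad x_i=\alpha_i\|u_i\|,$$

and define $Q$ by (8) with all $\rho_i=\rho$. The terms of the sum in (11) with $i\ge t+1$ total at least $\bar\rho x_{t+1}^2$. Therefore

$$\mathbb EJ_S=\mathbb EF(\beta_S)\le\max_x\{2\ell x_1-Q(x)\}=\ell^2/Q_*.$$

When $\alpha_i=0$ for $i>t$, (11) equals $2\ell x_1-Q(x)$ with $x_{t+1}=0$, and its maximum is $\ell^2/Q_0$. Lemma 2 proves the first assertion. For the second, let $V_k$ be spanned by the $c_{k,T}$ with $|T|\le t-1$. ∎

**Proof of Proposition 3.** Write $e=e_t(\rho)$, and assume without loss of generality that $\epsilon<e$. In Steps 1–3, $d=1$ and $A=\delta$.

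*Step 1: conditioning on a few indicators.* We show that for every set $H$ of modalities there is a linear reduction $V^H$ with

$$\dim V^H\le2^{|H|}(|H|+1)(K^t+1),\qquad\mathbb E\{J_S(V^H)\mid\gamma_H\}\ge e\,\mathbb E(J_S\mid\gamma_H).\tag{12}$$

Fix $\gamma_H$. Let $O$ be the observed part of $H$, and put $U=H^c$. For $b$ supported on $O\cup U$, maximizing $F$ over $b_O$ gives

$$b_O=\Sigma_{OO}^{-1}(\delta_O-\Sigma_{OU}b_U),\qquad F(b)=J_O+2\tilde\delta^Tb_U-b_U^T\tilde\Sigma b_U.$$

Here $\tilde\delta=\delta_U-\Sigma_{UO}\Sigma_{OO}^{-1}\delta_O$, and $\tilde\Sigma$ is the corresponding Schur complement, whose spectrum lies in $[1,\kappa]$.

Apply Proposition 2 to $(\tilde\delta,\tilde\Sigma)$. This gives spaces for the modalities in $U$, of total dimension at most $K^t$. As $b_U$ ranges over their sum, $b_O$ ranges over an affine space of dimension at most $K^t$. Give each modality in $O$ the span of its blocks of these vectors. Since $J_O\ge0$, the inequality in (12) holds for this $\gamma_H$. Summing the spaces over all values of $\gamma_H$ proves (12).

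*Step 2: the information ratio depends essentially on few indicators.* Put $f_V(S)=J_S(V)/J_S$, with $f_V(S)=1$ if $J_S=0$. Let $b$ attain the maximum in (3). Deleting its $k$th block lowers $F$ by exactly $b_k^T\Sigma_{kk}b_k$. Hence

$$\sum_{k\in S}\{J_S(V)-J_{S\setminus k}(V)\}\le\kappa\|b\|^2\le\kappa J_S(V).$$

The same bound holds without reduction. If $J_S>0$, then

$$|f_V(S)-f_V(S\setminus k)|\le\frac{J_S(V)-J_{S\setminus k}(V)+J_S-J_{S\setminus k}}{J_S},$$

and the left side is zero if $J_S=0$. Thus the total influence satisfies

$$\operatorname{Inf}(f_V):=\sum_k\mathbb E|f_V(S\cup k)-f_V(S\setminus k)|\le2\kappa/\rho.$$

We use Friedgut's theorem [17] in the following form. Given $\rho\in(0,1)$ and $c,\eta>0$, there is an integer $h$, independent of $K$, such that every Boolean function of total influence at most $c$ agrees with a function of at most $h$ indicators with probability at least $1-\eta$.

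We have $\int_0^1\operatorname{Inf}(\mathcal I_{\{f_V\ge\tau\}})\,d\tau=\operatorname{Inf}(f_V)$. For any positive integer $L$, we can therefore choose $\tau_j\in((j-1)/L,j/L]$, $j=1,\dots,L$, so that each $\mathcal I_{\{f_V\ge\tau_j\}}$ has influence at most $2\kappa L/\rho$. The average of these indicators is within $1/L$ of $f_V$. Apply Friedgut's theorem to each of them. It follows that for every $\eta>0$ there is $h=h(\eta,\kappa,\rho)$ such that every $f_V$ is within $\eta$ in $L^1$ of a function of at most $h$ indicators.

*Step 3: iteration.* Start from $V^0=0$. Given $V^j$, choose a set $H_j$ of size at most $h$ and a function $g_j$ of $\gamma_{H_j}$ with $\mathbb E|f_{V^j}-g_j|\le\eta$. Put $V^{j+1}=V^j+V^{H_j}$.

The functions $f_{V^j}$ increase with $j$ and lie in $[0,1]$. So $\mathbb E(f_{V^{j+1}}-f_{V^j})\le\eta$ for some $j\le1/\eta$. For this $j$, write $V=V^{j+1}$, $H=H_j$ and $g=g_j$. Then $\mathbb E|f_V-g|\le2\eta$, and $\dim V=O(K^t)$ by (12).

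Let $w=J_S/\mathbb E(J_S\mid\gamma_H)$, with $w=1$ if the denominator vanishes. Since $\|\delta_S\|^2/\kappa\le J_S\le\|\delta_S\|^2$, we have $w\le\kappa/\rho$. Also $\mathbb E(w\mid\gamma_H)=1$, and $\mathbb E(wf_V\mid\gamma_H)\ge e$ by (12). Hence

$$e-g\le(\kappa/\rho)\,\mathbb E(|f_V-g|\mid\gamma_H),\qquad\text{and so}\qquad\mathbb E(e-f_V)_+\le2\eta(1+\kappa/\rho).$$

Markov's inequality, with $\eta$ small enough, proves the proposition for $d=1$.

*Step 4: general $d$.* Put $\eta=\epsilon\rho^2/(12d)$ and start from $G=A^TA$. While some unrevealed modality has leverage $\ell_k=\operatorname{tr}(A_kG^+A_k^T)>\eta$, reveal $\gamma_k$ for the first such $k$. If $\gamma_k=0$, subtract $A_k^TA_k$ from $G$.

The leverages of the modalities still included in $G$ never decrease, and their sum is at most $d$. Thus at most $d/\eta$ revealed modalities are observed, and the expected number of steps is at most $d/(\eta\rho)$. With probability at least $1-\epsilon/3$, the process stops within $L=3d/(\eta\rho\epsilon)$ steps. There are at most $2^L$ such outcomes.

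Given an outcome, the unrevealed indicators are still independent Bernoulli$(\rho)$ variables. We have $A_S^TA_S\preceq G$, and the conditional mean of $A_S^TA_S$ is at least $\rho G$. The conditional variance of $G^{+/2}A_S^TA_SG^{+/2}$ in Frobenius norm is at most $\sum\ell_k^2\le d\eta$, where the sum is over unrevealed $k$. By Chebyshev's inequality, with conditional probability at least $1-\epsilon/3$,

$$\frac{\rho}{2\kappa}G\preceq J_S\preceq G.\tag{13}$$

Let $\epsilon_1=\epsilon\rho/(8\kappa)$. For each of the at most $2^L$ matrices $G$, take an $\epsilon_1$-net of the unit sphere of its range, in the norm $(u^TGu)^{1/2}$. The total number $n_1$ of net points is at most $2^L(3/\epsilon_1)^d$. For each net point $u$, apply the case $d=1$ to $\delta=Au$, with tolerance $\epsilon/2$ and failure probability $\epsilon/(3n_1)$. Let $V$ be the sum of the resulting spaces.

Put $M=J_S(V)-(e-\epsilon/2)J_S$. With probability at least $1-\epsilon$, (13) holds for one of these $G$, and $u^TMu\ge0$ on its net. Since $-G\preceq M\preceq G$, this implies $M\succeq-2\epsilon_1G\succeq-(\epsilon/2)J_S$. ∎

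**Proof of Proposition 4.**

*The model.* Let $m=\lfloor K/(t+1)\rfloor$, and form $t+1$ groups of $m$ modalities. Each remaining modality is an independent standard normal variable. The features of group $i$ form the space $\mathcal H_i=(\mathbb R^m)^{\otimes i}$. The $j$th modality of that group holds the coordinates whose last index is $j$.

Let $u=m^{-1/2}(1,\dots,1)^T$ and $\mathcal U=u^\perp\subset\mathbb R^m$. The spaces

$$\mathcal U^{\otimes i}\oplus(\mathcal U^{\otimes i}\otimes u)\subset\mathcal H_i\oplus\mathcal H_{i+1},\qquad i=1,\dots,t,$$

are mutually orthogonal, and each consists of two copies of $\mathcal U^{\otimes i}$. Let $\Sigma$ act on the $i$th space as $B_i\otimes I$, where the $B_i$ attain equality in Lemma 2. Let $\Sigma$ be the identity on the orthogonal complement. Finally, put $\delta=u\in\mathcal H_1$. Then $I\preceq\Sigma\preceq\kappa I$ and $J=1$.

*The information in a pattern.* Let $S_i$ be the observed part of group $i$, and put $\hat\rho_i=|S_i|/m$. With probability tending to one, all $\hat\rho_i$ lie in $(0,1)$. On this event, write

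$$|S_i|^{-1/2}\mathbf 1_{S_i}=\sqrt{\hat\rho_i}\,u+\sqrt{1-\hat\rho_i}\,w_i,$$

with a unit vector $w_i\in\mathcal U$. Put $\psi_0=1$ and $\psi_i=w_1\otimes\dots\otimes w_i$. The unit vectors

$$f_i=\psi_{i-1}\otimes|S_i|^{-1/2}\mathbf 1_{S_i}=\sqrt{\hat\rho_i}\,\psi_{i-1}\otimes u+\sqrt{1-\hat\rho_i}\,\psi_i,\qquad i=1,\dots,t+1,$$

are supported on the modalities in $S_i$. For $b=\sum_ix_if_i$, we have $\delta^Tb=\sqrt{\hat\rho_1}\,x_1$ and $b^T\Sigma b=\hat Q(x)$. Here $\hat Q$ is (8) with $\lambda=1$ and with $\hat\rho_i$ in place of $\rho_i$.

Each $\Sigma f_i$ is a combination of the vectors $\psi_{j-1}\otimes u$ and $\psi_{j-1}\otimes w_j$. Both $u$ and $w_j$ are constant on $S_j$, so $P_S$ maps these vectors to multiples of $f_j$. The span of the $f_i$ is thus invariant under $\Sigma_{SS}$ and contains $P_S\delta$. It therefore contains $\beta_S$.

Likewise, for $S'=S\setminus S_{t+1}$, the vector $\beta_{S'}$ lies in the span of $f_1,\dots,f_t$. Consequently,

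$$J_S=\hat\rho_1/\hat Q_*,\qquad J_{S'}=\hat\rho_1/\hat Q_0.$$

By continuity and Lemma 2, $J_S$ converges in probability to a positive constant, and $J_{S'}/J_S$ converges in probability to $e_t(\rho_1,\dots,\rho_{t+1})$.

*The reduced last group is almost useless.* The residual $P_S(\delta-\Sigma\beta_{S'})$ lies in the span of the $f_i$ and vanishes on $S'$. It therefore equals $af_{t+1}$, where $a=-f_{t+1}^T\Sigma\beta_{S'}$ and $a^2\le\kappa J_{S'}\le\kappa$. For $b\in V_S$, let $b''$ be its part in the last group. Then

$$F(b)=J_{S'}-\|b-\beta_{S'}\|_\Sigma^2+2af_{t+1}^Tb\le J_{S'}-\|b''\|^2+2af_{t+1}^Tb''.$$

Maximizing over $b''$ gives

$$J_S(V)\le J_{S'}+\frac\kappa{|S_{t+1}|}\sum_{k\in S_{t+1}}\|\Pi_{V_k}\psi_t\|^2.\tag{14}$$

Given their sizes, the $S_i$ are independent uniform subsets. By symmetry, $\mathbb E(w_iw_i^T)=\Pi_{\mathcal U}/(m-1)$, so $\mathbb E(\psi_t\psi_t^T)\preceq(m-1)^{-t}I$. Since $S_{t+1}$ is independent of $\psi_t$, the last term of (14) has conditional mean at most

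$$\frac{\kappa\dim V}{m(m-1)^t}.$$

This tends to zero uniformly over $\dim V\le D_K$. As $J_S(V)\le J_S\le1$, the proposition follows. ∎

**Proof of Theorem 1.** Since $\Sigma\succeq I$, we can write $X=X^0+Z$, where $Z\sim N(0,I)$ is independent of $(y,\xi,X^0)$. Put $M_k=\phi_k(X_k^0+Z_k)$. Let $I(\cdot\,;\cdot)$ denote mutual information in nats, and fix $\eta>0$, to be chosen at the end.

*Construction of $V$.* Start with $V_k$ equal to the row space of $L_k$. As long as there is a subspace $U\perp V_k$ with

$$\dim U\le d\quad\text{and}\quad I(\Pi_UZ_k;M_k\mid X^0)>\eta,$$

add it to $V_k$. Suppose that $U_1,\dots,U_n$ have been added. The variables $\Pi_{U_1}Z_k,\dots,\Pi_{U_n}Z_k$, $L_kZ_k$ and $X^0$ are independent. Therefore

$$n\eta\le I\big((\Pi_{U_j}Z_k)_{j\le n};M_k\mid X^0\big)=I\big((\Pi_{U_j}Z_k)_{j\le n};\omega_k(X_k)\mid L_kZ_k,X^0\big)\le64r_k\log2.$$

The process stops with $\dim V_k\le(1+45d/\eta)r_k$. It does not depend on the pattern.

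*A comparison model.* Fix $S$. The maximizer in (3) is linear in $u$; write it as $Wu$. Put $D=P_S(A-\Sigma W)$. By the first-order condition, the column space $U_k$ of each block $D_k$ is orthogonal to $V_k$. With $\delta=Au$, we have $Du=\Sigma_{SS}(\beta_S-Wu)$ on $S$. Hence (7) gives

$$D^TD\preceq\kappa\{J_S-J_S(V)\}\preceq\kappa J.\tag{15}$$

Let $\tilde X=X-D\xi$. The loading matrix of $\tilde X_S$ is $\Sigma_{SS}W_S$, where $W_S$ here denotes the rows of $W$ in $S$. Its information is $W^T\Sigma W=J_S(V)$. By Lemma 1, no function of $\tilde X_S$ has error below $R_S(V)$. It suffices to show that the laws of $(y,\phi(X))$ and $(y,\phi(\tilde X))$ are within $\epsilon$ in total variation.

*Comparison of the encoded data.* Put $\tau=2s_0/\epsilon$, so that $\mathbb P(\xi^TJ\xi>\tau)\le\epsilon/2$. Condition on a value of $(y,\xi,X^0)$ with $\xi^TJ\xi\le\tau$. The encoded modalities are then independent under both models, and the second model shifts $Z_k$ by $h_k=-D_k\xi$.

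Put $s_k=\|h_k\|$ and $a_k=\|D_kJ^{+/2}\|_F^2$. By (15),

$$s_k^2\le\kappa\tau,\qquad s_k^2\le a_k\tau,\qquad\sum_ka_k\le\kappa d.$$

Let $i_k$ be the mutual information between $\Pi_{U_k}Z_k$ and $M_k$ at the given value of $X^0$. The stopping rule ensures that its mean over $X^0$ is at most $\eta$.

Put $g=\exp(h_k^TZ_k-s_k^2/2)-1$ and $\bar g=\mathbb E(g\mid M_k)$. The chi-square divergence between the shifted and unshifted laws of $M_k$ is $\mathbb E\bar g^2=\mathbb E(g\bar g)$. Moreover,

$$\mathbb E\bar g^4\le\mathbb Eg^4=e^{6s_k^2}-4e^{3s_k^2}+6e^{s_k^2}-3\le c^2s_k^4,$$

where $c$ depends only on $\kappa\tau$.

Let $\mu$ be the joint law of $(\Pi_{U_k}Z_k,M_k)$, and let $\nu$ be the product of its marginals. The function $g\bar g$ has mean zero under $\nu$. Its second moment is at most $c^2s_k^4$ under both laws. By the Cauchy–Schwarz inequality and the bound $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le i_k$,

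$$\mathbb E(g\bar g)=\int g\bar g\,(\sqrt{d\mu}+\sqrt{d\nu})(\sqrt{d\mu}-\sqrt{d\nu})\le2cs_k^2\sqrt{i_k}.$$

Kullback–Leibler divergence is additive over independent modalities and is at most the chi-square divergence. The conditional Kullback–Leibler divergence between the two encoded vectors is therefore at most $2c\tau\sum_ka_k\sqrt{i_k}$. By Pinsker's and Jensen's inequalities, the required total variation distance is at most

$$\epsilon/2+(c\tau\kappa d\sqrt\eta)^{1/2}.$$

This is at most $\epsilon$ for a suitable $\eta$ depending only on $\epsilon,s_0,\kappa$ and $d$. ∎

**Proof of Theorem 2.** Proposition 1 and Lemma 1 give $\mathcal E_{\rm all}(K,r_K)\ge e_t^*$ whenever $r_K\ge dN_t$. If $r_K/K^{t-1}\to\infty$, the reduction in Proposition 3 eventually has average width at most $r_K$. Hence $\liminf\mathcal E_\rho(K,r_K)\ge(1-\epsilon)(e_t(\rho)-\epsilon)$ for every small $\epsilon>0$.

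The converse uses only $r_K=o(K^t)$. Take the model and random pattern of Proposition 4, and any reduction $\phi$ of average width at most $r_K$. For fixed $\epsilon>0$, Theorem 1 with $s_0=1$ gives a linear reduction with $\dim V\le CKr_K=o(K^{t+1})$ and

$$\Phi\big(-\sqrt{J_S(V)}\big)\le\Phi\big(-\sqrt{\operatorname{eff}_S(\phi)J_S}\big)+\epsilon.$$

Since $\Phi'\ge1/5$ on $[-1,0]$, we obtain

$$\sqrt{\operatorname{eff}_S(\phi)J_S}\le\sqrt{J_S(V)}+5\epsilon.$$

Apply Proposition 4, use $\operatorname{eff}_S\le1$, and let first $K\to\infty$ and then $\epsilon\to0$. This gives

$$\limsup_{K\to\infty}\,\sup_\phi\mathbb E\operatorname{eff}_S(\phi)\le e_t(\rho_1,\dots,\rho_{t+1}).$$

Taking all $\rho_i=\rho$ proves the second limit. The minimum over patterns is at most the mean under any pattern distribution, so the limiting choice in (6) proves the first. ∎

**Proof of Corollary 1.** Propositions 1 and 3 show that width $O(K^{t-1})$ suffices. Suppose that width $o(K^{t-1})$ sufficed along a subsequence. The converse just proved, with $t-1$ in place of $t$, would give $e\le e_{t-1}^*$ or $e\le e_{t-1}(\rho)$, respectively. This is a contradiction. ∎

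**Proof of Corollary 2.** Take $\Sigma=\operatorname{Cov}(X)$ and $\delta=\operatorname{Cov}(X,Y)$. The variance explained by $b(\gamma)^TX$ is

$$\mathbb EY^2-\mathbb E\{Y-b(\gamma)^TX\}^2=\mathbb E_\rho F(b(\gamma)).$$

Proposition 2 gives the bound. For sharpness, take $(\delta,\Sigma)$ from Proposition 4 with all $\rho_i=\rho$, and let $X\sim N(0,\Sigma)$ and $Y=\delta^T\Sigma^{-1}X$. The coefficient vector of any admissible predictor lies in a linear reduction of dimension at most $KN_t=o(K^{t+1})$. Proposition 4 therefore applies. ∎

**Proof of Proposition 5.** The proof of Proposition 1 shows that the classifier uses only the reduced features. Put

$$\eta=\max\big\{\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|,\ \|\Sigma^{-1/2}(\hat\delta-\delta)\|\big\},$$

where matrices carry the operator norm. This quantity is invariant under linear changes of variables within modalities, so we may bound it with $\Lambda=I$.

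For $n>m$ independent Gaussian vectors in $\mathbb R^m$ with covariance at most $\kappa I$, the sample covariance has mean squared error at most $C\kappa^2m/n$ in operator norm, with a universal constant $C$ [19, Section 4.6]. Applying this to each pair of modalities gives

$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le\sum_{j,k}\mathbb E\|\hat\Sigma_{jk}-\Sigma_{jk}\|^2\le2C\kappa^2Kp/n_0.$$

Also $\mathbb E\|\hat\delta-\delta\|^2\le\kappa p/n_0$. Thus $\eta\to0$ in probability.

When $\eta<1$, the matrix $\hat\Sigma$ satisfies (2) with constant $\kappa(1+\eta)/(1-\eta)$. The value $\hat e$ of (6) for the estimated model is therefore at least $e_t^*-o_P(1)$. Let $\hat b$ be the coefficient vector of the classifier, and put $\hat J_S=\hat\delta_S^T\hat\Sigma_{SS}^{-1}\hat\delta_S$, which is positive almost surely. The proof of Proposition 1 gives

$$2\hat\delta^T\hat b\ge\|\hat b\|_{\hat\Sigma}^2+\hat e\hat J_S\ge2\|\hat b\|_{\hat\Sigma}\sqrt{\hat e\hat J_S}.$$

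Since $\sqrt{\hat J_S}\ge(\sqrt{J_S}-\eta)/\sqrt{1+\eta}$, it follows that

$$\frac{\delta^T\hat b}{\|\hat b\|_\Sigma}\ge\sqrt{\hat e\,\frac{1-\eta}{1+\eta}\,J_S}-2\eta$$

for all nonempty $S$. The conditional error is $\Phi(-\delta^T\hat b/\|\hat b\|_\Sigma)$. The result follows because both $\Phi'(x)$ and $x\Phi'(x)$ are bounded. ∎
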